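\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Arithmetic Filters for the Insphere Test:\\
Bounds Tight in Both Threshold and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arithmetic filter fails when the expression it evaluates is too close to zero.
For points uniform in a ball or a cube of dimension $\delta\ge2$, Devillers and
Preparata bounded by $O(V\ln\frac1V)$ the probability that the insphere
determinant is at most $V$ in absolute value, with a constant
$e^{\Theta(\delta^2)}$ for the cube. We determine this probability for all $V>0$
and all $\delta\geq 2$, up to factors independent of both, and we give an
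asymptotic equivalent as $\delta\to\infty$ which is uniform in $V$. In particular
the logarithm can be dropped, and the best constant for the cube is then of order
$\delta^{-1}(3e/\delta)^{\delta/2}$. The analysis covers independent uniform
points in any convex body whose aspect ratio is at most a fixed power of $\delta$.
\end{abstract}

\section{Introduction}

A geometric algorithm takes its decisions from the signs of polynomials in the
input coordinates, and one wrong sign can ruin its output. An {\em arithmetic
filter} computes such a polynomial approximately, and calls for exact arithmetic
only when the result is below a threshold that accounts for the rounding errors.
To predict the cost of a filter, one must know how often this happens on random
data.

For the insphere test in dimension $\delta$, the polynomial is the determinant
$\Delta_\delta$ whose $\delta+2$ rows are $(1,p,|p|^2)$, one for each point $p$ of
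the test. We draw $n$ points independently and uniformly in a domain $\Omega$. In
the {\em pinned} model $n=\delta+1$ and the remaining point is the origin; in the
{\em free} model $n=\delta+2$. Devillers and Preparata \cite{dp98,dp99} analyzed
the pinned model in the unit ball ${\cal B}_\delta$ and in the cube
${\cal C}_\delta=[-1,1]^\delta$. The main result of \cite{dp99} is that
$\Prob(|\Delta_\delta|\le V)=O(V\ln\frac1V)$ for $\delta\ge2$. The coefficient of
$V\ln\frac1V$ is $\Theta(\delta^{3/2}e^{\delta/2})$ for the ball and
$(\pi e/2)^{\delta^2/2+o(\delta^2)}$ for the cube. Their experiments pointed to a
linear law, and to constants much smaller than these. Recently Moriya
\cite{moriya} obtained a linear law, in fixed dimension, for a different event:
a point lies near the sphere through well-placed anchor points.

More is known about determinants of the orientation type. Their logarithm is
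asymptotically normal for independent standardized entries with light tails
\cite{nv}. Precise deviation estimates have been derived for Gaussian and related
rotation-invariant models, whose moments are products of Gamma functions
\cite{dhr,ek,gkt}. These results do not cover $\Delta_\delta$, whose last column
is a function of the others.

In this note we settle the dependence on $V$ and on $\delta$ together. Call a
convex body {\em $A$-round} if it lies between two concentric balls whose radii
have ratio at most $\delta^A$. The ball and the cube are $\frac12$-round. Let $y$
be an affine image of a uniform point of $\Omega$ with mean zero and identity
covariance, let $N$ be a standard normal variable, and set
\begin{equation}\label{defs}
\begin{gathered}
D=(\E\Delta_\delta^2)^{1/2},\qquad \omega=\frac{\Var|y|^2}{\delta},\qquad
v=\frac{\ln\delta}{2}+\frac\omega4,\\
H(t)=\E\min\bigl(1,\,t\,e^{v+\sqrt v N}\bigr).
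\end{gathered}
\end{equation}
We prove that, in both models, for every $\delta\ge2$, every $A$-round body and
every $V>0$,
\[
c\,H(V/D)\le \Prob(|\Delta_\delta|\le V)\le C\,H(V/D),
\]
where $c,C>0$ depend only on $A$. As $\delta\to\infty$ we also find the exact
factor in front of $H$, uniformly in $V$. It follows that the smallest $K$ such
that $\Prob(|\Delta_\delta|\le V)\le KV$ for all $V$ satisfies, in the setting of
\cite{dp99},
\[
K\sim\frac{e^{1/4}}{\sqrt\pi}\,e^{\delta/2}\quad\mbox{(ball)},\qquad
K\sim\frac{3e^{-9/20}}{\sqrt\pi\,\delta}\Bigl(\frac{3e}{\delta}\Bigr)^{\delta/2}
\quad\mbox{(cube)}.
\]
We do not evaluate $c$ and $C$, so the numerical bounds of \cite{dp99} remain
useful in small dimension. The last section applies the result to the number of
bits that a filter needs in high dimension.

\section{Analysis of the insphere determinant}

From now on $\delta\ge2$ and $\Omega$ is $A$-round. The symbols $\E$, $\Var$ and
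$\|\cdot\|_q$ refer to a uniform point $p$ of $\Omega$, unless other variables are
indicated. For a matrix or tensor, $\|\cdot\|$ is the Euclidean norm of its
entries. Constants $c,C$, and those in $O(\cdot)$, depend only on $A$ and on the
order $q$ of the moments considered, unless a subscript says otherwise. ``Large
$k$'' means that $k$ exceeds such a constant. We write $\ell_k=\ln 2k$, and
$\chi_k$ for the length of a standard normal vector of $\mathbb R^k$.

Let $\cal Q$ be the span of the functions $1,x_1,\ldots,x_\delta,|x|^2$, with the
scalar product $\E f(p)g(p)$. It has an orthonormal basis $Y=(1,y,z)$, where $z$
is quadratic. We identify $u\in\mathbb R^{\delta+2}$ with the function $u\cdot Y$.
The mean of this function is $u\cdot e_0$, where $e_0$ is the first basis vector.

We draw the points in the order $p_n,\ldots,p_1$. Let $Q_n$ be $\cal Q$ in the
free model, and the subspace of functions vanishing at the origin in the pinned
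model. With $P_k$ the orthogonal projection on $Q_k$, define
\[
d_k=|P_kY(p_k)|,\qquad w_k=P_kY(p_k)/d_k,\qquad Q_{k-1}=Q_k\cap w_k^\perp .
\]
Almost surely $\dim Q_k=k$, and $Q_k$ consists of the equations of the spheres
and hyperplanes through the points that precede $p_k$. Up to a constant factor,
$\Delta_\delta$ is the determinant of the values at the $p_k$ of an orthonormal
basis of $Q_n$. This determinant has mean square $n!$ and absolute value
$\prod d_k$. Hence
\begin{equation}\label{product}
\frac{|\Delta_\delta|}{D}=\prod_{k=1}^n\frac{d_k}{\sqrt k}.
\end{equation}
This is the usual ``base times height'' expansion, used for instance in \cite{nv}.
To exploit it we need four things:
\begin{enumerate}
\item control of the small values of $d_k$ when $k$ is small;
\item concentration of $d_k$ when $k$ is large;
\item a description of the random subspaces $Q_k$ which remains valid when the
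points are biased toward a small determinant;
\item a comparison of (\ref{product}) with a product of independent variables.
\end{enumerate}
One subsection is devoted to each. We use the following known facts, in which $X$
is an orthogonal projection of $y$ on a subspace of dimension $k$. By Pr\'ekopa's
theorem \cite{prekopa} (marginals of log-concave functions are log-concave), $X$
has a log-concave density.
\begin{itemize}
\item[(F1)] $\|f\|_q\le C\|f\|_1$ for every polynomial $f(p)$ of degree at most
$4$ \cite{bourgain,cw}.
\item[(F2)] The density of $X$ is bounded by a function of $k$ alone \cite{lv}.
\item[(F3)] $\Var|X|^2\le Ck$ \cite{kl}; one may take $C=8$ \cite{ck}. Thus
$\omega\le C$.
\item[(F4)] $\Var f(X)\le C\ell_k\,\E|\nabla f(X)|^2$ for smooth $f$
\cite{klartag}.
\item[(F5)] There is a matrix function $\tau(y)$, called a Stein kernel, such that
$\E\|\tau\|^2\le C\delta\ell_\delta$ and
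$\E\, y_if(y)=\sum_j\E\,\tau_{ij}\partial_jf(y)$ for Lipschitz $f$. This follows
from (F4) by \cite{cfp}.
\item[(F6)] If two subsets of a convex body of diameter $R$ are at distance $h$,
the rest of the body has volume at least $h/R$ times that of the smaller one
\cite{ls}.
\end{itemize}

\subsection{Small values of the equation of a sphere}

In this subsection and the next, $Q\subset\cal Q$ is any fixed subspace of
dimension $k$, $P$ is the projection on $Q$, and $Z=PY$, $d=|Z|$, $w=Z/d$. Note
that $\E ZZ^T$ is the identity of $Q$. Let
\[
L(Q)=\sup\bigl\{\Prob(|u\cdot Y|\le s)/s\;:\;u\in Q,\ |u|=1,\ s>0\bigr\},
\]
and let $W(Q)$ be the supremum, over unit $u\in Q$, of the Wasserstein
($L^1$) distance between $u\cdot Y$ and $N$. Both quantities increase with $Q$.

\begin{lemma}\label{small}
\begin{itemize}
\item[(a)] $L({\cal Q})\le24\,\delta^{1+3A}$.
\item[(b)] There is an absolute $c_0>0$ such that $L(Q)\le C$ if $|Pe_0|\le c_0$.
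\item[(c)] For $k\ge2$, $\E d^{-1}\le\sqrt{\pi/2}\,L(Q)\,\E\chi_k^{-1}$.
\item[(d)] Consider a sequence of bodies and subspaces with $k$ fixed and
$W(Q)\to0$. Then $\Prob(|u\cdot Y|\le s)/\Prob(|N|\le s)\to1$ uniformly in $s>0$
and unit $u\in Q$. Also $d\to\chi_k$ in law, and for $k\geq2$ the variables $1/d$
are uniformly integrable.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f=u\cdot Y$ with $|u|=1$.

(a) Translations and scalings preserve $\cal Q$, so we may assume
${\cal B}_\delta\subset\Omega\subset R{\cal B}_\delta$ with $R=\delta^A$. Write
$f=f(0)+a\cdot x+b|x|^2$. We may also assume that $s\le\frac12$ and that $|f|\le s$
somewhere in $\Omega$. Since $|f|\ge1$ somewhere in $\Omega$, this forces
$|a|+|b|\ge1/(4R^2)$.

A regular level set $S$ of $f$ is a sphere of radius $r$, or a hyperplane
($r=\infty$). On it $|\nabla f|$ has a constant value $g$, equal to $2|b|r$ for a
sphere. The set $S\cap\Omega$ lies on the boundary of a convex subset of $\Omega$,
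so its area is at most that of $\partial\Omega$, which is at most
$\delta\vol\Omega$. If $r\le1$, its area is also at most
$\delta r^{\delta-1}\vol{\cal B}_\delta\le\delta r\vol\Omega$. By the coarea
formula, the density of $f(p)$ at this level is at most
$\delta\min(1,r)/g=\delta/\max(g,2|b|)$. If $S$ meets $\Omega$, then
$|a|\le g+2|b|R$, whence $|a|+|b|\le3R\max(g,2|b|)$. The density is therefore at
most $12\delta R^3$.

(b) Changing its sign if necessary, we take $f$ convex. Then
$G(s)=\Prob(f\le s)$ is log-concave by Pr\'ekopa's theorem. By (F1),
$\E|f|\ge16h$ for an absolute $h>0$. Let $c_0=8h$. If $|\E f|\le c_0$, then
\[
4h\le\E\max(-f,0)\le2h+G(-2h)^{1/2},
\]
so $G(-2h)\ge4h^2$. By concavity, $G'\le(\ln G)'\le h^{-1}\ln(1/4h^2)$ almost
everywhere on $[-h,\infty)$. This settles $s\le h$, and $s>h$ is trivial.

(c) Let $u$ be uniform on the unit sphere of $Q$. For a fixed vector $Z\ne0$, the
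ratio $\Prob(|u\cdot Z|\le s)/s$ tends to $\sqrt{2/\pi}/(|Z|\,\E\chi_k^{-1})$ as
$s\to0$. Average over $Z$ and apply Fatou's lemma.

(d) For any choice of unit vectors along the sequence, the concave functions
$\ln G$ converge to $\ln\Phi$, where $\Phi$ is the normal distribution function.
Since the limit is smooth, their one-sided derivatives converge uniformly on
compact sets. Thus $G'\to\Phi'$ uniformly on $[-1,1]$, which gives the first claim
for $s\le1$. For $s>1$ it follows from the uniform convergence of $G$. By the
Cram\'er--Wold theorem $Z$ is asymptotically standard normal, so $d\to\chi_k$.
Finally $L(Q)\to\sqrt{2/\pi}$, so (c) gives $\limsup\E d^{-1}\le\E\chi_k^{-1}$.
Together with convergence in law, this implies uniform integrability.
\end{proof}

\subsection{Projection of a point on a large subspace}

Put $\mu(u)=\E(u\cdot Y)^4$. By (F1), $\mu(u)\le C$ for unit $u$. Part (d) below
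is a fourth-moment form of the near-normality of scalar products of log-concave
vectors, a question studied in \cite{jlv,liu}.

\begin{lemma}\label{large}
Let $q\ge2$, let $k$ be large, and let $M$ be a symmetric operator on $Q$.
\begin{itemize}
\item[(a)] $\|d^2/k-1\|_q+\|k/d^2-1\|_q\le Ck^{-1/2}$.
\item[(b)] $\|Z^TMZ-\tr M\|_q\le C\sqrt{\ell_k}\,\|M\|$, and
\[
\|w^TMw-\tr M/k\|_q\le C\sqrt{\ell_k}\,\|M\|/k+C|\tr M|\,k^{-3/2}.
\]
\item[(c)] If $M$ is positive semidefinite, then $\|w^TMw\|_q\le C\tr M/k$ and
$\E\,w^TMw=(1+O(k^{-1/2}))\tr M/k$.
\item[(d)] $\E\mu(w)=3+O(k^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $a\cdot y$ have codimension $2$ in $\cal Q$. In a suitable
orthonormal basis of $Q$ we thus have $Z=(X,\zeta_1,\zeta_2)$, where $X$ is a
projection of $y$ of dimension $k-2$, and $\|\zeta_i\|_q\le C$ for every $q$.

(a) By (F3) and (F1), $\|d^2/k-1\|_q\le Ck^{-1/2}$ for every $q$. Hence
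$\Prob(d^2<k/2)\le Ck^{-4q}$. Applying (F2) to $\lfloor8q\rfloor+1$ coordinates of
$X$ gives $\E d^{-8q}\le C$. By the Cauchy--Schwarz inequality,
$\|k/d^2\|_{2q}\le C$. Now use $k/d^2-1=(k/d^2)(1-d^2/k)$.

(b) We have $Z^TMZ=X^TM'X+\sum_i\zeta_i\,(b_i\cdot Z)$ with $\|M'\|\le\|M\|$ and
$|b_i|\le2\|M\|$. The first term has variance at most $C\ell_k\|M\|^2$ by (F4),
and the others have $L^2$ norm at most $C\|M\|$. With (F1), this gives the first
bound. The second follows from (a) and
\[
w^TMw-\frac{\tr M}k=\frac{Z^TMZ-\tr M}{d^2}+\frac{\tr M}k\Bigl(\frac k{d^2}-1\Bigr).
\]

(c) Here $\|Z^TMZ\|_1=\tr M$. Apply (F1) and (a) to $w^TMw=(Z^TMZ/k)(k/d^2)$.

(d) Let $T_0$ be the tensor of fourth moments of a standard normal vector of
$\mathbb R^{k-2}$, and let $T=\E X^{\otimes4}-T_0$. Fix $i$, let $U_{abc}=T_{iabc}$,
and put
\[
f(x)=\sum_{a,b,c}U_{abc}\,x_ax_bx_c-3\sum_{a,c}U_{aac}\,x_c .
\]
Then $\E X_if(X)=\|U\|^2$. Each $\partial_af(X)$ has mean zero, so two applications
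of (F4) give $\Var f(X)\le C\ell_k^2\|U\|^2$. Therefore $\|U\|\le C\ell_k$ and
$\|T\|^2\le Ck\ell_k^2$. Denoting independent copies by primes and using (F3),
\[
\E(X\cdot X')^4=\|T+T_0\|^2=\|T\|^2+6\E|X|^4-3k(k-2)=3k^2+O(k\ell_k^2).
\]
Since $\|Z\cdot Z'-X\cdot X'\|_4\le C$, we get $\E(Z\cdot Z')^4=3k^2+O(k^{3/2})$.
The left side equals $\E\,d^4\mu(w)$, which is $k^2\E\mu(w)+O(k^{3/2})$ by (a).
\end{proof}

\subsection{Spheres through a biased sequence of points}

We call a random sequence $p_n,\ldots,p_1$ {\em biased} if, given the earlier
points, each $p_k$ has a density $\varphi_k$ with respect to the uniform law, and
\begin{equation}\label{bias}
\|\varphi_k-1\|_2\le C_1k^{-1/2}\qquad\mbox{for }k\ge k_1 .
\end{equation}
Here $C_1$ and $k_1$ are absolute constants, supplied by the next subsection. We
write $\Prob^*$ and $\E^*$ for the law of the sequence, and $\E_k^*$ for
expectation over $p_k$ given the earlier points. By the Cauchy--Schwarz
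inequality, for $k\ge k_1$ and any function $f$ of $p_k$,
\begin{equation}\label{transfer}
|\E_k^*f-\E f|\le Ck^{-1/2}\|f\|_2,\qquad \E_k^*|f|^q\le C\|f\|_{2q}^q .
\end{equation}
The three lemmas below hold uniformly over biased sequences.

The first concerns the variance of the next factor. Let
$a_k=\Var|P_kY|^2-2k$, where $Q_k$ is frozen and $Y$ is evaluated at a new uniform
point. Thus $a_k$ is a function of $Q_k$, and $|a_k|\le Ck$ by
Lemma~\ref{large}(a) and (F1). Put $\kappa=\omega-2$ and
$\varepsilon_k=|a_k-\kappa k^2/n|$.

\begin{lemma}\label{variance}
For $q\ge2$ and $k\le n$, $(\E^*\varepsilon_k^q)^{1/q}\le C\ell_k\sqrt k$.
\end{lemma}

\begin{proof}
We may assume $k$ large. With $Z=P_kY$, consider the operator
$B=\E(|Z|^2-k)ZZ^T$ on $Q_k$. Its trace is $2k+a_k$. By Lemma~\ref{large},
\[
\|B\|^2=\E(|Z|^2-k)(Z^TBZ-\tr B)\le C\sqrt{k\ell_k}\,\|B\|,
\]
so $\|B\|\le C\sqrt{k\ell_k}$. Squaring the identity
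$|P_{k-1}Y|^2=|Z|^2-(w_k\cdot Z)^2$ and averaging over $Y$, we obtain
\[
a_{k-1}=a_k+1-2w_k^TBw_k+\mu(w_k)=\Bigl(1-\frac2k\Bigr)a_k+\rho_k,
\]
where $\rho_k=\mu(w_k)-3-2(w_k^TBw_k-\tr B/k)$. By Lemma~\ref{large}(b,d) and
(\ref{transfer}), $\E_k^*|\rho_k|^q\le C$ and $|\E_k^*\rho_k|\le C\ell_k/\sqrt k$.
Solving the recurrence gives
\[
\frac{a_k}{k(k-1)}=\frac{a_n}{n(n-1)}+\sum_{j=k+1}^n\frac{\rho_j}{(j-1)(j-2)} .
\]
The conditional means contribute $O(\ell_kk^{-3/2})$ to the sum. The rest is a sum
of martingale differences. By Burkholder's inequality its $L^q$ norm is at most
$C(\sum_{j>k}j^{-4})^{1/2}\le Ck^{-3/2}$.

Finally, $Q_n$ has codimension at most one, so $|P_nY|^2-|y|^2$ is bounded in
$L^2$. Hence $a_n=\kappa n+O(\sqrt n)$, and
$\frac{k(k-1)}{n(n-1)}a_n=\kappa k^2/n+O(\sqrt k)$.
\end{proof}

The second lemma says that $Q_k$ favors no fixed direction.

\begin{lemma}\label{directions}
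Let $b$ be a fixed vector of $\cal Q$, let $M$ be a fixed symmetric operator on
$\cal Q$, and let $\lambda_j=\tr(P_jM)/j$. For integers $q\ge1$ and $k\le n$,
\[
\E^*|P_kb|^{2q}\le C_k\,n^{-q}|b|^{2q},\qquad
\E^*\|P_k(M-\lambda_nI)P_k\|\le C_k\,\ell_n^{3/2}\,\|M\|/n .
\]
\end{lemma}

\begin{proof}
Both left sides increase with $k$, and the claims are trivial for bounded $n$. So
we may assume $k$ large. Let $j>k$.

We have $|P_{j-1}b|^2=(1-\alpha)|P_jb|^2$, where $\alpha$ is the squared component
of $w_j$ along $P_jb$. By Lemma~\ref{large}(c) and (\ref{transfer}),
$\E_j^*\alpha=1/j+O(j^{-3/2})$ and $\E_j^*\alpha^2\le C/j^2$. Therefore
$\E_j^*(1-\alpha)^q\le1-q/j+Cj^{-3/2}$. The product of these bounds is at most
$C(k/n)^q$, which proves the first claim.

Let $M_j=P_j(M-\lambda_jI)P_j$. It has trace zero, and $M_{j-1}$ is the traceless
part of $P_{j-1}M_jP_{j-1}$ on $Q_{j-1}$. Hence
\[
\|M_{j-1}\|^2\le\|M_j\|^2-2w_j^TM_j^2w_j+(w_j^TM_jw_j)^2,\qquad
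\lambda_{j-1}-\lambda_j=-\frac{w_j^TM_jw_j}{j-1}.
\]
Apply Lemma~\ref{large}(c) to $M_j^2$ and Lemma~\ref{large}(b) to $M_j$. With
(\ref{transfer}), this gives
$\E_j^*\|M_{j-1}\|^2\le(1-2/j+Cj^{-3/2})\|M_j\|^2$. So
$\E^*\|M_j\|^2\le C(j/n)^2\|M\|^2$ for all $j\ge k$. In turn, for $j>k$,
\[
\E^*|\lambda_{j-1}-\lambda_j|\le C\sqrt{\ell_j}\,j^{-2}\,\E^*\|M_j\|
\le C\sqrt{\ell_j}\,\|M\|/(jn).
\]
Sum over $j$, and use $P_k(M-\lambda_nI)P_k=M_k+(\lambda_k-\lambda_n)P_k$.
\end{proof}

The third lemma says that the last few equations take nearly normal values.

\begin{lemma}\label{normal}
For fixed $k$, $\E^*W(Q_k)\to0$ as $\delta\to\infty$.
\end{lemma}

\begin{proof}
Write a unit vector of $Q_k$ as $u=(u_0,a,u_1)$ in the basis $(1,y,z)$. By
Lemma~\ref{directions}, $\E^*\sup_u(|u_0|+|u_1|)\to0$, so it suffices to treat
$S=a\cdot y$. By Stein's method \cite{ross}, the Wasserstein distance from $S$ to
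$N$ is at most the supremum of $|\E(Sg(S)-g'(S))|$ over functions with
$|g|,|g'|,|g''|\le2$. From (F5),
\[
\E\,Sg(S)=\E\,(a^T\tau a)g'(S),\qquad
\E|y|^2g'(S)=\E(\tr\tau)g'(S)+\E(y^T\tau a)g''(S).
\]
Combining the two identities,
\[
|\E(Sg(S)-g'(S))|\le2\,\E\Bigl|a^T\tau a-\frac{\tr\tau}n\Bigr|
+\frac2n\,\E|y^T\tau a|+2\,\E\Bigl|\frac{|y|^2}n-1\Bigr| .
\]
The last term is $O(n^{-1/2})$. In the other two, we move the supremum over $u$
inside $\E$, fix $y$, and average over the sequence with Lemma~\ref{directions}.

For the first term, let $M$ be the symmetric part of $\tau(y)$, padded with zeros.
Then $a^T\tau a=u^TMu$ and $|\lambda_n-\tr\tau/n|\le\|M\|/n$. We get the bound
$C_k\ell_n^{3/2}\E\|\tau\|/n$. For the second, take $b=(0,\tau^Ty,0)$, so that
$|y^T\tau a|\le|P_kb|$. We get $C_kn^{-3/2}\E(\|\tau\|\,|y|)$. Both bounds tend to
zero by (F5).
\end{proof}

\subsection{Product of dependent random variables}

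We now replace the factors of (\ref{product}) one at a time by independent ones,
as in Lindeberg's method. Since $V$ may be arbitrarily small, the errors must be
relative. We collect them through a change of measure of Doob's type.

Let $t=V/D$ and $\xi_k=\ln(d_k/\sqrt k)$. Fix a large integer $m<n$, and let
$\eta_1,\ldots,\eta_n$ be independent variables as follows. For $k\le m$,
$\eta_k=\ln(\chi_k/\sqrt k)$. For $k>m$, $\eta_k$ is normal with mean $-v_k$ and
variance
\[
v_k=\frac1{2k}+\frac{\kappa}{4n},
\]
which lies in $[0,C/k]$ because $-2\le\kappa\le C$. Let $F_k$ be the distribution
function of $\eta_1+\cdots+\eta_k$.

\begin{lemma}\label{replace}
With $C$ independent of $m$,
\[
\limsup_{\delta\to\infty}\ \sup_{\Omega,\,V}\
\Bigl|\frac{\Prob(|\Delta_\delta|\le V)}{F_n(\ln t)}-1\Bigr|\le Cm^{-1/3}.
\]
\end{lemma}

\begin{proof}
Differentiating $F_1(x)=2\Phi(e^x)-1$ shows that it satisfies
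\begin{equation}\label{smooth}
0\le F'\le F,\qquad |F''|+|F'''|\le CF .
\end{equation}
These inequalities are preserved by convolution, so they hold for every $F_k$.

{\em The change of measure.} Put $x_n=\ln t$ and $x_{k-1}=x_k-\xi_k$, and let
$F_0$ be the indicator of $[0,\infty)$. Averaging over a uniform $p_k$ only,
define
\[
r_k=\frac{\E F_{k-1}(x_k-\xi_k)}{F_k(x_k)}\quad(k\ge1),\qquad
\varphi_k=\frac{F_{k-1}(x_k-\xi_k)}{r_kF_k(x_k)}\quad(k\ge2),
\]
and $\varphi_1=1$. Thus $r_k$ depends only on the points preceding $p_k$, and
$\varphi_k$ is a probability density for $p_k$. The product
$\prod_{k\ge2}r_k\varphi_k$ telescopes to $F_1(x_1)/F_n(\ln t)$. By
(\ref{product}), the probability that $|\Delta_\delta|\le V$ given
$p_n,\ldots,p_2$ is $r_1F_1(x_1)$. Hence, for the sequence with densities
$\varphi_k$,
\begin{equation}\label{identity}
\Prob(|\Delta_\delta|\le V)=F_n(\ln t)\ \E^*\prod_{k=1}^nr_k .
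\end{equation}

This sequence is biased. Indeed, let $T=e^{2|\xi_k|}-1$. For large $k$,
Lemma~\ref{large}(a) gives $\|T\|_4\le Ck^{-1/2}$. By (\ref{smooth}),
$|F_{k-1}(x_k-\xi_k)/F_{k-1}(x_k)-1|\le T$, and $\varphi_k$ is this ratio divided
by its mean. So (\ref{bias}) holds with absolute constants, whatever $m$ and $V$.

{\em The factors with $k>m$.} We have
$\E|\xi_k|^3e^{2|\xi_k|}\le\E\,T^3(1+T)\le Ck^{-3/2}$. The variable
$U=e^{2\xi_k}-1$ has mean zero and variance $(2k+a_k)/k^2$. Moreover
$|U^2-4\xi_k^2|\le T^3$ and $U=2\xi_k+2\xi_k^2+O(|\xi_k|^3e^{2|\xi_k|})$. Thus
$\E\xi_k^2$ and $-\E\xi_k$ are both equal to
\[
\frac{2k+a_k}{4k^2}+O(k^{-3/2})=v_k+O(\varepsilon_kk^{-2}+k^{-3/2}).
\]
On the other side, $-\E\eta_k=v_k$, $\E\eta_k^2=v_k+O(k^{-2})$ and
$\E|\eta_k|^3e^{|\eta_k|}\le Ck^{-3/2}$. By (\ref{smooth}), $F=F_{k-1}$ satisfies
\[
\frac{F(x-s)}{F(x)}=1-s\frac{F'(x)}{F(x)}+\frac{s^2}2\frac{F''(x)}{F(x)}
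+O(|s|^3e^{|s|}).
\]
Substitute $s=\xi_k$ and $s=\eta_k$, and recall that
$F_k(x)=\E F_{k-1}(x-\eta_k)$. We find
\begin{equation}\label{rk}
|r_k-1|\le C(\varepsilon_kk^{-2}+k^{-3/2}),
\end{equation}
and in particular $|r_k-1|\le C/k$.

Let $J$ be the largest $k$ with $\varepsilon_k>k^{2/3}$, or $1$ if there is none.
By Lemma~\ref{variance} and Markov's inequality, $\Prob^*(J\ge j)\le Cj^{-q}$ for
every $q$, so each moment of $J$ is bounded. Let $R_1=\prod_{k>m}r_k$. By
(\ref{rk}), $R_1\le CJ^C$ always, and $R_1=1+O(m^{-1/3})$ when $J\le m$. Hence
\begin{equation}\label{R1}
\E^*R_1^2\le C,\qquad \E^*|R_1-1|\le Cm^{-1/3}.
\end{equation}

{\em The factors with $k\le m$.} Let $R_0=\prod_{k\le m}r_k$. We have
\[
r_1=\frac{\Prob(d_1\le e^{x_1})}{\Prob(|N|\le e^{x_1})},\qquad
r_k=\frac{\E\,g(\sqrt k/d_k)}{\E\,g(\sqrt k/\chi_k)}\quad(2\le k\le m),
\]
where the earlier points are frozen and $g(s)=F_{k-1}(x_k+\ln s)/F_{k-1}(x_k)$. By
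(\ref{smooth}), as $x_k$ varies the functions $g$ are bounded by $\max(1,s)$ and
are equicontinuous on compact subsets of $(0,\infty)$. Also $g\ge1$ on
$[1,\infty)$, so $\E\,g(\sqrt k/\chi_k)$ is bounded below.
Lemma~\ref{small}(d) therefore shows that each $r_k$, $k\le m$, tends to $1$
uniformly in $x_k$ when $W(Q_m)\to0$. By Lemma~\ref{normal}, $R_0\to1$ in
$\Prob^*$-probability.

The same formulas and Lemma~\ref{small}(c) give $R_0\le C_m(1+L(Q_m))^m$. Now
$L(Q_m)$ is bounded when $|P_me_0|\le c_0$, and is always at most
$24\delta^{1+3A}$. By Lemma~\ref{directions},
$\Prob^*(|P_me_0|>c_0)\le C_mn^{-q}$ for every $q$. Taking $q\ge3m(1+3A)$ gives
$\E^*R_0^3\le C_m$. Hence $\E^*(R_0-1)^2\to0$, uniformly in $\Omega$ and $V$.

The lemma follows from (\ref{identity}), (\ref{R1}) and
$R_0R_1-1=(R_0-1)R_1+(R_1-1)$.
\end{proof}

\section{Concluding the analysis}

It remains to evaluate $F_n$. For $0\le\theta<1$,
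\[
\E\Bigl(\frac{\chi_k}{\sqrt k}\Bigr)^{-\theta}
=\Bigl(\frac k2\Bigr)^{\theta/2}\frac{\Gamma(\frac{k-\theta}2)}{\Gamma(\frac k2)} .
\]
For $k\ge2$ this is $\exp(\frac{\theta(\theta+2)}{4k}+O(k^{-2}))$, uniformly on
$[0,1]$. For $k=1$, its product with $1-\theta$ tends to $\sqrt{2/\pi}$ as
$\theta\to1$. With $\gamma$ denoting Euler's constant, let
\[
\beta_m=\frac12\Bigl(1-\gamma+\sum_{k\le m}\frac1k\Bigr),\qquad
\Lambda_m(\theta)=(1-\theta)\,e^{-\beta_m\theta(\theta+2)/2}
\prod_{k\le m}\E\Bigl(\frac{\chi_k}{\sqrt k}\Bigr)^{-\theta},
\]
extended by continuity to $\theta=1$. Then $\Lambda_m$ converges uniformly on
$[0,1]$ to a positive continuous function $\Lambda$, with $\Lambda(0)=1$. At
$\theta=1$ the Gamma factors telescope, and Stirling's formula gives
\[
\Lambda(1)=\lim_{m\to\infty}(em)^{-3/4}\,\frac{2^{1-m/2}\sqrt{m!}}{\Gamma(m/2)}
=(2/\pi)^{1/4}e^{-3/4}.
\]
Up to elementary factors, $\Lambda$ is the limiting function of Gaussian
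determinants found in \cite{dhr,ek,gkt}. We can now state our main result.

\begin{theorem}
Fix $A\ge0$. Let $\Omega$ be an $A$-round convex body of dimension $\delta\ge2$,
and let the points be independent and uniform in $\Omega$, in the pinned or the
free model. With the notation (\ref{defs}), let $t=V/D$, and let $\theta$ be the
point of $[0,1]$ nearest to $-1-(\ln t)/v$.
\begin{itemize}
\item[(i)] As $\delta\to\infty$, uniformly in $\Omega$ and in $V>0$,
\[
\Prob(|\Delta_\delta|\le V)=(1+o(1))\,\Lambda(\theta)\,H(t).
\]
\item[(ii)] There are $c,C>0$ depending only on $A$ such that, for all $\delta\ge2$
and $V>0$,
\[
c\,H(t)\le\Prob(|\Delta_\delta|\le V)\le C\,H(t).
\]
\item[(iii)] The constant $K=\sup_{V>0}\Prob(|\Delta_\delta|\le V)/V$ lies between
$c\,\delta^{3/4}/D$ and $C\delta^{3/4}/D$. As $\delta\to\infty$, uniformly in
$\Omega$,
\[
K\sim(2/\pi)^{1/4}\,e^{3(\omega-2)/8}\,\delta^{3/4}/D .
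\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{replace} and the convergence of $\Lambda_m$, it suffices to show
that $F_n(\ln t)/H(t)-\Lambda_m(\theta)\to0$ uniformly, for each fixed large $m$.
Let $v'=\sum_{k>m}v_k$ and $\beta=v-v'$. Then $v'\to\infty$ and
$\beta\to\beta_m>0$. Put $\theta'=-1-(\ln t)/v'$ and
$h(s)=\E\min(1,e^{s+\beta+\sqrt\beta N})$. The numbers $F_n(\ln t)$ and $H(t)$ are
the means of $F_m$ and $h$ under the same normal law, of mean $\ln t+v'$ and
variance $v'$. Hence
\begin{equation}\label{ratio}
\frac{F_n(\ln t)}{H(t)}
=\frac{\int F_m(s)\,e^{-\theta's-s^2/2v'}ds}{\int h(s)\,e^{-\theta's-s^2/2v'}ds}.
\end{equation}
Both $F_m$ and $h$ are within factors depending on $m$ of $\min(1,e^s)$. To prove
uniformity, we may argue along a sequence on which $\theta'$ has a limit
$\theta_\infty\in[-\infty,\infty]$. Since $v'/v\to1$, $\theta$ tends to the point
of $[0,1]$ nearest to $\theta_\infty$.

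If $0<\theta_\infty<1$, dominated convergence applies. The numerator tends to
$\theta_\infty^{-1}\prod_{k\le m}\E e^{-\theta_\infty\eta_k}$, and the denominator
to $e^{\beta_m\theta_\infty(\theta_\infty+2)/2}/(\theta_\infty(1-\theta_\infty))$.
The ratio tends to $\Lambda_m(\theta_\infty)$.

If $\theta_\infty\le0$, view (\ref{ratio}) as the average of $F_m/h$ under the
measure in the denominator. For fixed $S,T>0$, this measure eventually gives mass
at most $C_{m,S}\,e^{-\theta'S}$ to $(-\infty,S]$, and at least $cTe^{-\theta'S}$ to
$[S,S+T]$. As $T$ is arbitrary, the normalized measure escapes to $+\infty$, where
$F_m/h$ tends to $1=\Lambda_m(0)$.

If $\theta_\infty\ge1$, the substitution $s\to-s$, $\theta'\to1-\theta'$ shows in
the same way that the measure escapes to $-\infty$. There
$F_m(s)\sim e^s\sqrt{2/\pi}\prod_{k=2}^m\E e^{-\eta_k}$, and
$h(s)\sim e^{s+3\beta/2}$ uniformly for bounded $\beta$. So the ratio tends to
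$\Lambda_m(1)$.

(ii) By (i), only bounded $\delta$ remains, and constants may then depend on
$\delta$. In this range $H(t)$ is comparable to $\min(1,t)$. For the upper bound,
integrate over $p_1,\ldots,p_n$ in this order. By (\ref{product}) and
Lemma~\ref{small}(a,c),
\[
\Prob(|\Delta_\delta|\le V)\le t\,L({\cal Q})^n
\prod_{k=2}^n\sqrt{\pi k/2}\;\E\chi_k^{-1}\le Ct .
\]
For the lower bound, change coordinates so that
${\cal B}_\delta\subset\Omega\subset\delta^A{\cal B}_\delta$. Then
$\Delta_\delta/D$ is a polynomial of bounded degree on $\Omega^n$, with bounded
$L^2$ norm on $({\cal B}_\delta)^n$. So its coefficients are bounded, and so is its
Lipschitz constant on $\Omega^n$. The sets $\{\Delta_\delta>V\}$ and
$\{\Delta_\delta<-V\}$ are therefore at distance at least $ct$. They have equal
volumes, since exchanging two points changes the sign. By (F6), the probability
$\Pi$ of the remaining set satisfies $\Pi\ge ct(1-\Pi)$. Hence
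$\Pi\ge ct/(1+ct)$.

(iii) The function $H(t)/(te^{3v/2})$ is nonincreasing and tends to $1$ as $t\to0$,
and $e^{3v/2}=e^{3\omega/8}\delta^{3/4}$. So the first claim follows from (ii), and
(i) gives $KD\ge(1-o(1))\Lambda(1)e^{3v/2}$. For the converse, fix
$0<\epsilon<1$. From $\min(1,x)\le x^{1-\epsilon}$ we get
$H(t)\le t^{1-\epsilon}e^{v(1-\epsilon)(3-\epsilon)/2}$. Thus
$H(t)/(te^{3v/2})\le e^{-v\epsilon^2/2}$ whenever $\ln t\ge-(2-\epsilon)v$, and
these values of $t$ are negligible in the supremum. For the others,
$\theta\ge1-\epsilon$. We conclude by (i) and the continuity of $\Lambda$.
\end{proof}

The function $H$ has the closed form
\[
H(t)=\Phi\Bigl(\frac{\ln t+v}{\sqrt v}\Bigr)
+t\,e^{3v/2}\,\Phi\Bigl(-\frac{\ln t+2v}{\sqrt v}\Bigr).
\]
In particular, the linear bound $KV$ is tight up to a constant factor for all
$V\le D/\delta$.

To specialize the theorem we need $\omega$ and $D$. We have $\omega=4/(\delta+4)$
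for the ball and $\omega=4/5$ for the cube. Also, $D^2$ is $n!$ times the Gram
determinant of $x_1,\ldots,x_\delta,|x|^2$, with the function $1$ added in the free
model. By symmetry this determinant is $(\E x_1^2)^\delta\,\E|p|^4$ in the pinned
model and $(\E x_1^2)^\delta\Var|p|^2$ in the free model. Stirling's formula then
gives the last column below.

\begin{center}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|l|c|c|}
\hline
 & $D^2$ & equivalent of $K$\\\hline
${\cal B}_\delta$, pinned
 & $\dfrac{(\delta+1)!\,\delta}{(\delta+4)(\delta+2)^\delta}$
 & $\dfrac{e^{1/4}}{\sqrt\pi}\,e^{\delta/2}$\\
${\cal B}_\delta$, free
 & $\dfrac{(\delta+2)!\,4\delta}{(\delta+4)(\delta+2)^{\delta+2}}$
 & $\dfrac{e^{1/4}}{2\sqrt\pi}\,\sqrt\delta\,e^{\delta/2}$\\
${\cal C}_\delta$, pinned
 & $\dfrac{(\delta+1)!\,\delta(5\delta+4)}{45\cdot3^\delta}$
 & $\dfrac{3e^{-9/20}}{\sqrt\pi\,\delta}\Bigl(\dfrac{3e}\delta\Bigr)^{\delta/2}$\\
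${\cal C}_\delta$, free
 & $\dfrac{(\delta+2)!\,4\delta}{45\cdot3^\delta}$
 & $\dfrac{3\sqrt5\,e^{-9/20}}{2\sqrt\pi\,\delta}
    \Bigl(\dfrac{3e}\delta\Bigr)^{\delta/2}$\\[1ex]
\hline
\end{tabular}
\end{center}

\section{Example: \normalsize precision of a static filter in high dimension}

Consider the pinned test in ${\cal C}_\delta$. Its determinant has $\delta+1$ rows
$(p,|p|^2)$, and Hadamard's inequality, applied to the columns, bounds it by
${\cal H}=\delta(\delta+1)^{(\delta+1)/2}$. Suppose that an evaluator delivers $b$
correct bits on this scale, so that its error is at most
$\epsilon=2^{-b}{\cal H}$. Let the filter accept the computed sign when the
computed absolute value exceeds $2\epsilon$. It then fails if
$|\Delta_\delta|\le\epsilon$ and succeeds if $|\Delta_\delta|>3\epsilon$.

By the table, $K{\cal H}=\Theta(\sqrt\delta\,(3e)^{\delta/2})$, and the probability
of failure is at most $3K{\cal H}\,2^{-b}$. In the other direction,
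${\cal H}/D=\Theta(\delta^{-1/4}(3e)^{\delta/2})$. If $2^b\le(3e)^{\delta/2}$, then
$t=\epsilon/D\ge c\,\delta^{-1/4}$. In that case $H(t)\to1$ and eventually
$\theta=0$, so part (i) of the theorem gives
$\Prob(|\Delta_\delta|\le\epsilon)\to1$. This locates the required precision
within $O(\log\delta)$ bits, whereas the bound of \cite{dp99} drops below $1$ only
when $b$ is at least of order $\delta^2$.

\begin{quote}
{\bf Claim:} \em
Let $b_\delta=\frac\delta2\log_2(3e)\simeq1.51\,\delta$, and apply the above filter
to the pinned test on independent uniform points of the cube, $\delta\ge2$. If
$b\ge b_\delta+\frac12\log_2\delta+j$, it fails with probability at most
$C\,2^{-j}$, where $C$ is an absolute constant. If $b\le b_\delta$, its probability
of failure tends to $1$ as $\delta\to\infty$.
\end{quote}

\end{document}
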